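# Convergence of the Nelder–Mead simplex method to nonstationary points from an open set of initial simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** McKinnon's differentiable examples of convergence of the Nelder–Mead method to a nonstationary point have at most three continuous derivatives, and they are unstable under perturbation of the initial simplex. This paper constructs infinitely differentiable functions of two variables for which the standard method, in exact arithmetic, converges to a nonstationary point from every simplex in a nonempty open set. The functions are not convex. They can, however, be chosen to agree with $x^2+y^2$ outside an arbitrarily small disc and to have no stationary point other than the minimizer. The examples use the method's own comparisons to detect and correct perturbations of the simplex. It is also shown that, for continuously differentiable functions, no example based on a single sequence of steps can be stable.

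**Key words.** Nelder–Mead method, direct search, nonstationary point, stability

**AMS subject classification.** 65K05

## 1. Introduction

The Nelder–Mead method [9] minimizes a function by comparing its values at the vertices of a simplex and at a few trial points. It is much used, but there is little convergence theory. For strictly convex functions with bounded level sets, Lagarias et al. [7] prove convergence in one variable, and show that the simplex diameters tend to zero in two variables. Lagarias, Poonen, and Wright [6] prove convergence in two variables for a variant without expansion steps, when the function is $C^2$ with positive definite Hessian and bounded level sets.

McKinnon [8] gave strictly convex functions of two variables, with up to three continuous derivatives, on which the method converges to a nonstationary point. His examples need special initial simplices. In the six-dimensional space of triangles, those for which he establishes the behavior form a set of dimension four when the function is differentiable, and of dimension five otherwise. This leaves open the possibility that, on a smooth function, such a failure has probability zero when the initial simplex is random. The present paper shows that the probability can be positive, even for infinitely differentiable functions.

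The method is used with its standard coefficients, in exact arithmetic, and without a termination test.

> **The Nelder–Mead method.** Order the vertices so that $f(z_0)\ge f(z_1)\ge f(z_2)$. Put $a=z_1-z_0$, $b=z_2-z_1$, and
> $$r=z_2+a,\quad e=z_2+2a+\tfrac12b,\quad c_{\rm out}=z_2+\tfrac12a-\tfrac14b,\quad c_{\rm in}=z_0+\tfrac12a+\tfrac14b .$$
> - If $f(r)<f(z_2)$, accept $e$ when $f(e)<f(z_2)$, and otherwise accept $r$.
> - If $f(z_2)\le f(r)<f(z_1)$, accept $r$.
> - If $f(z_1)\le f(r)<f(z_0)$, accept $c_{\rm out}$ when $f(c_{\rm out})\le f(r)$, and otherwise shrink.
> - If $f(z_0)\le f(r)$, accept $c_{\rm in}$ when $f(c_{\rm in})<f(z_0)$, and otherwise shrink.
>
> An accepted point replaces $z_0$. A shrink moves $z_0$ and $z_1$ halfway to $z_2$.

The version in [7] accepts $e$ only when $f(e)<f(r)$. All the results below hold for both versions, and for any ordering of vertices with equal values.

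**Theorem 1.1.** *Let $f_0\in C^\infty(\mathbb R^2)$ and $\nabla f_0(v_0)\ne0$. Let $k\ge1$ be such that the derivatives of $f_0$ of orders $2,\dots,k$ vanish at $v_0$; for $k=1$ this is no restriction. For every $\varepsilon>0$ there are $f\in C^\infty(\mathbb R^2)$ and a nonempty open set $\mathcal U\subset(\mathbb R^2)^3$ of simplices such that*

(a) *$f=f_0$ outside the disc of radius $\varepsilon$ about $v_0$, $\|f-f_0\|_{C^k}<\varepsilon$, and $f$ has the same stationary points as $f_0$;*

(b) *from every simplex in $\mathcal U$, the three vertices converge to a common point, at which the gradient of $f$ is $\nabla f_0(v_0)$.*

For example, take $f_0(v)=\|v\|^2$, $\|v_0\|=1$, $k=1$, and $\varepsilon$ small. Then $v\cdot\nabla f(v)-f(v)\ge\frac12\|v\|^2$ everywhere, so $f$ is strongly star-convex about its minimizer. Taking instead $f_0=y+x^{2k}+y^{2k}$ and $v_0=0$ gives examples arbitrarily $C^k$-close to a strictly convex polynomial. The functions $f$ are not themselves convex. Thus the theorem strengthens McKinnon's result in stability and smoothness, but gives up convexity.

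Other failures on nonconvex functions are known; see Woods [10], the account in [8], and Galántai [4], who studies the method through products of matrices. To my knowledge, no earlier example gives convergence to a nonstationary point of a differentiable function from a set of positive measure. Theorem 6.1 shows that this cannot be achieved for a $C^1$ function by prescribing one sequence of steps.

Several tools are borrowed. Fitting a function to prescribed iterates is a standard way to build counterexamples; see, for instance, [1]. Repeated commutators are used to obtain very small group elements, as in the Solovay–Kitaev algorithm [2]. Freeness is proved by the ping-pong argument [5]. The correction of perturbations is a form of quantized feedback [3].

Section 2 analyzes prescribed sequences of steps. Section 3 finds sequences which change the edges of the simplex only slightly, and section 4 uses them to correct perturbations. Section 5 constructs the functions, and section 6 gives a necessary condition for stable failure.

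## 2. Analysis of prescribed sequences of steps

A simplex is written as a triple $(z_0,z_1,z_2)$, worst vertex first. Its *frame* is the matrix with columns $a,b$. Coordinates in the plane are $(\alpha,\beta)$ for the present. The *standard triple* $((0,0),(1,0),(1,1))$ has frame $I$. For a matrix, $|\cdot|$ denotes the largest modulus of an entry.

Four moves are used. Each multiplies the frame on the right by the matrix shown.

| Move | New triple | Matrix |
|---|---|---|
| R (reflect) | $(z_1,z_2,r)$ | $\mathsf R=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ |
| E (expand) | $(z_1,z_2,e)$ | $\mathsf E=\begin{pmatrix}0&2\\1&1/2\end{pmatrix}$ |
| O (outside contract) | $(z_1,z_2,c_{\rm out})$ | $\mathsf R\mathsf E^{-1}\mathsf R$ |
| S (shrink) | $(\frac{z_0+z_2}2,\frac{z_1+z_2}2,z_2)$ | $\frac12I$ |

The pair RR translates the triple by $a+b$.

A sequence of moves *marks* its vertices and the other points at which $f$ is evaluated. The point $e$ in R, and the points $r,c_{\rm in}$ in S, are called *blocked*. The remaining marked points are arranged in a *chain*. Vertices are listed in order of creation, except that the two created by S go immediately before $z_2$. The point $r$ of E goes immediately before $e$, and the point $r$ of O immediately before $z_1$.

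Comparison with the algorithm gives the following rule.

> (2.1) The method performs the prescribed moves if $f$ decreases strictly along the chain and each blocked point has a larger value than the vertices of its triple.

We also use an *exchange* X, which is not an iteration. It transposes $z_0$ and $z_1$ in the triple and in the chain, and it always follows at least three moves R. Rule (2.1) remains valid. Indeed, the reflection which created $z_1$ is accepted whether $f(z_1)$ is less than, equal to, or greater than $f(z_0)$, and the next reflection is unaffected. The order of these two values first matters at the triple $\{z_0,z_1,z_2\}$.

**Lemma 2.1.** *For each move $\mathrm M\in\{\mathrm{R,E,O,S}\}$, the points marked by $\cdots\mathrm{RRMRR}\cdots$ are distinct.*

*Proof.* A run of moves R marks the points $z_2+d+j(a+b)$, $j\ge0$. Here $d=a,\ a+b$ gives the vertices, and $d=2a+\frac12b,\ \frac32a+2b$ gives the blocked points. These are distinct, since the four families lie on different parallel lines. This settles $\mathrm M=\mathrm R$.

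By affine invariance, let M act on the standard triple. The earlier points are $(1,1)$, $(1,0)$, $(2,\frac12)$, $(\frac32,2)$, minus nonnegative integer multiples of $(1,1)$. They all have $\alpha\le2$. The later points with $\alpha\le2$ are:

- for E: $(2,1)$;
- for O: $(2,1)$, $(\frac32,\frac34)$, $(\frac32,\frac74)$, $(2,\frac32)$, $(2,\frac52)$, $(\frac74,\frac{21}8)$;
- for S: $(2,1)$, $(\frac12,\frac14)$, $(\frac12,\frac12)$, $(1,\frac12)$, $(\frac32,1)$, $(\frac32,\frac32)$, $(2,\frac32)$, $(2,2)$, $(2,\frac54)$, $(\frac74,2)$.

None is repeated, and none is an earlier point. □

A sequence of these four moves is *$p$-padded* if every move other than R is preceded and followed by $p$ moves R. Any sequence can be padded by inserting pairs RR, without changing its final frame.

**Lemma 2.2.** *For every $C_0$ there is an even $p$ with the following property. Suppose that a linear function $x$ satisfies $x(a),x(b)\ge m>0$ and $C_0^{-1}\le x(b)/x(a)\le C_0$ throughout a $p$-padded sequence. Then points marked by moves at least $p$ apart differ in $x$ by at least $m$. Any other two marked points belong to an affine image of one of the patterns in Lemma 2.1.*

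*Proof.* The value $x(z_0)$ increases at every move. The points marked by a move have $x$ within a bounded multiple of $x(a+b)$ from $x(z_0)$. Any $p$ consecutive moves include at most one move other than R, which gives the last assertion. It also shows that over the $\lfloor p/3\rfloor$ moves on either side of a given move, $x(z_0)$ changes by at least a constant times $p\,x(a+b)$. The first assertion follows for large $p$. □

## 3. Sequences of steps which almost restore the edges

A *word* is a finite sequence of moves R, E, O. Its *matrix* is the product of their matrices. Its *displacement* is the change in $z_0$ when it is applied to the standard triple.

For a word $w$ with matrix $W$, define $w^-$ by reversing $w$, interchanging E and O, and adding one R at each end. Its matrix is $W^{-1}$. The matrices of its initial segments have the form $W^{-1}W'$ or $W^{-1}W'\mathsf R$, where $W'$ is the matrix of an initial segment of $w$.

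Put $\mathsf F=\mathsf R\mathsf E\mathsf R$, and call a product of factors $\mathsf E,\mathsf F$ *positive*. Acting on row vectors proportional to $(1,t)$, the matrix $\mathsf R$ sends $t$ to $1/t$, and $\mathsf E$ sends $t$ to
$$\psi(t)=\frac2t+\frac12 .$$
The positive fixed point of $\psi$ is $\mu=(1+\sqrt{33})/4\approx1.686$.

**Lemma 3.1.** *The matrices $\mathsf E,\mathsf F$ freely generate a free group. For every nonzero real $2\times2$ matrix $Z$ of trace zero, the matrices $PZP^{-1}$ with $P$ positive span the space of trace-zero matrices.*

*Proof.* Let $\nu$ be the 2-adic valuation on $\mathbb Q\cup\{\infty\}$. The map $\psi$ sends the complement of $\{\nu\ge2\}$ into $\{\nu=-1\}$. Its inverse sends the complement of $\{\nu=-1\}$ into $\{\nu\ge2\}$. The corresponding sets for $\mathsf F$ are $\{\nu\le-2\}$ and $\{\nu=1\}$. These four sets are disjoint and do not contain $t=1$. Every nonempty reduced product sends $1$ into one of them, so the group is free.

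The span in question is invariant under conjugation by $\mathsf E$ and $\mathsf F$. If it were proper, then it, or its orthogonal complement for the form $\operatorname{tr}(ZZ')$, would be an invariant line. The stabilizer of such a line in $GL_2(\mathbb R)$ is solvable, so it contains no free group of rank two. □

**Lemma 3.2.** *Every neighborhood of $I$ in $SL_2(\mathbb R)$ contains two noncommuting matrices of the form $PQ^{-1}$ with $P,Q$ positive.*

*Proof.* For a nonnegative row vector $(x_1,x_2)$, multiplication by $\mathsf E$ and by $\mathsf F$ gives entry sums $2x_1+\frac32x_2$ and $\frac32x_1+2x_2$. The mean of their squares is at most $\frac{25}8(x_1+x_2)^2$.

Let $n$ be even. It follows that at least half of the $2^n$ positive products $P$ of length $n$ satisfy
$$|2^{-n/2}P|^2\le8(25/16)^n .$$
The normalized matrices $2^{-n/2}P$ lie in $SL_2(\mathbb R)$, where the set $\{|g|^2\le T\}$ has Haar measure $O(T)$.

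Fix a small neighborhood $B$ of $I$. Comparing volumes, some point lies in at least a constant times $(32/25)^n$ of the sets $B\,2^{-n/2}P$. Hence for some $Q$ there are exponentially many distinct elements $PQ^{-1}$ in $B^{-1}B$.

These elements have length at most $2n$ in the free group. If they all commuted, they would lie in a cyclic subgroup, which has at most $4n+1$ elements of length at most $2n$. This is impossible for large $n$. □

In the rest of this section and the next, $L=4^n$ is a large parameter, and $C$ denotes constants independent of $L$. A quantity is *negligible* if it is $O(L^{-A})$ for every $A$.

A family of words is *tame* if, for the matrix $W'$ of every initial segment, $|W'|,|W'^{-1}|\le C$ and both entries of $(1,\mu)W'$ are at least $1/C$. Put
$$Z_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Z_2=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad Z_3=\begin{pmatrix}0&1\\0&0\end{pmatrix}.$$

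**Lemma 3.3.** *For all large $L$ there are tame words $w_0,\dots,w_3$ of length $O(L)$ whose matrices have determinant one and satisfy*
$$W_0=I+\rho(Z_1+\Delta_0),\qquad W_j=I+\delta(Z_j+\Delta_j)\quad(j=1,2,3).$$
*Here all $|\Delta_j|\le1/100$, the numbers $\rho,\delta$ are positive, and both $\rho$ and $\delta/\rho$ are negligible.*

*Proof.* By Lemma 3.1 and compactness, there are finitely many positive matrices $P_i$ and an integer $K_0$ with the following property. For each trace-zero $Z$ with $|Z|=1$, and each $j$, there are uniformly bounded integers $m_i$ such that
$$\Big|K_0^{-1}\sum_i m_iP_iZP_i^{-1}-Z_j\Big|\le\frac1{200}.\tag{3.1}$$

Take $g_0,g_1$ from Lemma 3.2, within a small distance $\epsilon$ of $I$, and define
$$g_{n+2}=g_ng_{n+1}g_n^{-1}g_{n+1}^{-1}.$$
Two noncommuting elements of a free group freely generate a subgroup. Thus, by induction, consecutive $g_n$ do not commute, and in particular $g_n\ne I$. Also
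$$|g_{n+2}-I|\le C|g_n-I|\,|g_{n+1}-I| .$$
For small $\epsilon$, therefore, $|g_n-I|$ decreases doubly exponentially, and $\sum_n|g_n-I|\le C\epsilon$.

The recursion expresses $g_n$ as a product of at most $4^n$ factors $g_0^{\pm1},g_1^{\pm1}$. All its partial products are within $C\epsilon$ of $I$. This follows from the bound on the sum, because a partial product for $g_{n+2}^{\pm1}$ consists of at most three complete factors $g_n^{\pm1},g_{n+1}^{\pm1}$ followed by a partial product for one of them.

Put $\rho=K_0|\log g_n|$ and $\delta=K_0|\log g_{n+2}|$. Then $\rho$ and $\delta/\rho$ are negligible. Take $g=g_n$ for $W_0$, and $g=g_{n+2}$ for the other matrices. Apply (3.1) to $Z=\log g/|\log g|$, and form $\prod_i(P_igP_i^{-1})^{m_i}$. For large $L$ this has the required form.

To obtain words, realize a positive matrix by moves R and E, and its inverse by the operation $w\mapsto w^-$. Every initial segment then has matrix $UP'$ or $UP_iVP'$. Here $U-I$ is negligible, $|V-I|\le C\epsilon$, and $P'$ belongs to a fixed finite set of nonnegative invertible matrices. The $P_i$ were fixed before $\epsilon$. We may therefore choose $\epsilon$ so that the entries of $(1,\mu)UP_iV$ are bounded below by a positive constant. This proves tameness. □

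Pad these words, taking $p$ as in Lemma 2.2 for the constants of tameness, with $C_0\ge5$. They remain tame and of length $O(L)$. Form the following pairs of words, called *cores*.

**For $j=1,2,3$, the cores are $\mathrm{RR}w_j$ and $w_j^-$.** Their matrices are $W_j^{\pm1}$, and their displacements differ by $O(L\delta)$. To check the latter, let the successive frames of $w_j$ be $[d_i\ d_{i+1}]$, $0\le i\le l$. The displacements are
$$d_0+d_1+\sum_{i=0}^{l-1}d_i\qquad\text{and}\qquad W_j^{-1}\Big(d_l+d_{l+1}+\sum_{i=1}^{l}d_i\Big),$$
and $[d_l\ d_{l+1}]-[d_0\ d_1]=O(\delta)$.

**For $j=0$, the cores are $w_0\mathrm{RR}w_0^-$ and $w_0w_0^-\mathrm{RR}$.** Both have matrix $I$, and their displacements differ by exactly $(W_0-I)(1,1)^T$.

All the cores are tame. For each pair, let $\tau$ be the mean of the two displacements.

## 4. Correction of perturbations of the simplex

The aim is to let the method choose between the two cores of a pair, and then to bring the two paths together again. Let $w,w'$ be the cores, in either order. Let $N$ be an even integer equal to a sufficiently large constant times $L$. A *fork* consists of the two branches
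$$\mathrm R^{2N}\,w\,\mathrm R^{2N+2}\qquad\text{and}\qquad \mathrm X\mathrm R^{2N}\mathrm X\,\mathrm R^{N}\,w'\,\mathrm R^{N+1}\,\mathrm X\mathrm R^{2N}\mathrm X\mathrm R .\tag{4.1}$$

From the end of a core onward, we mark points as though the core had matrix $I$ and displacement $\tau$. The resulting triples are called *nominal*. They differ negligibly from the true ones.

From the standard triple, $\mathrm{XR}^{2N}\mathrm X$ translates by $(0,N)$, and $\mathrm{RXR}^{2N}\mathrm{XR}$ translates by $(N+1,1)$. Both branches therefore have nominal displacement $(2N+1)(1,1)+\tau$ and final frame $I$.

*Module $j$* consists of $\mathrm R^N$, the fork for pair $j$, and $\mathrm R^N$. For $j=3$, add one R before and after the fork, and replace each core $w$ by $\mathrm Rw\mathrm R$. The core still starts in frame $I$, but at the fork $z_1-z_0$ is now $(0,1)$ instead of $(1,0)$.

**Lemma 4.1.** *Distinct marked points of a module are at least $1/C$ apart. No blocked point coincides with a chain point, and neither chain has a repeated point. The two chains share an initial part, up to the transposition at the fork, and a final part. They have no other common point.*

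*Proof.* For module 3 the roles of $\alpha$ and $\beta$ outside the cores are interchanged, so consider (4.1) from the standard triple.

Up to errors $O(L)$, the first branch follows the segment from $(0,0)$ to $(2N,2N)$, with its core at $(N,N)$. The second follows the other three sides of the trapezoid
$$(0,0),\quad(0,N),\quad(N,2N),\quad(2N,2N),$$
with its core at $(N/2,3N/2)$. Each core has diameter $O(L)$. For our choice of $N$, it therefore suffices to compare points which lie on the same side containing a core, which both precede the cores, or which both follow them.

A side containing a core is, up to negligible errors, a padded tame word. Apply Lemma 2.2 with $x=\alpha+\mu\beta$, and then Lemma 2.1. Since the frames and their inverses are bounded, its points are distinct and at least $1/C$ apart.

Before the cores, the vertices lie in $\mathbb Z^2$ and the blocked points in $\frac12\mathbb Z^2\setminus\mathbb Z^2$. After the cores, the same holds with a translation by $\tau$. This gives the required separation, and it remains to identify the common vertices.

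Each run of moves R follows a strip formed by two adjacent lattice lines. At an exchange, the two strips have exactly four common vertices. For an exchange at the standard triple, the strips are $\alpha-\beta\in\{0,1\}$ and $\alpha\in\{0,1\}$, and the common vertices are $(0,-1),(0,0),(1,0),(1,1)$. These are the last four vertices created before the exchange, and they are not created again.

At the first exchange, these vertices precede the fork. At the last exchange, they belong to both branches, and after the transposition they have the same order in both chains. □

Next we choose coordinates $(x,y)$ so that $x$ alone distinguishes the marked points, and so that the whole configuration can be repeated with $y$ contracted.

Given a product $H$ of factors $\mathsf R,\mathsf E$, a *closing block* consists of $\mathrm R^N$, the corresponding padded word, $s$ padded shrinks, and $\mathrm R^N$. Its matrix is $G=2^{-s}H$.

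**Lemma 4.2.** *There are $t\in[1.6,1.8]$ and a product $H$ of $O(\log L)$ factors $\mathsf R,\mathsf E$ with the following properties.*

(a) *$H$ has positive entries, $(1,t)H=\lambda(1,t)$, and its other eigenvalue satisfies $0<\lambda'\le\lambda/4$.*

(b) *The function $x=\alpha+t\beta$ differs by at least $L^{-C}$ at any two distinct marked points of a module. The same holds for a closing block with $2^{-s}\lambda\ge1/4$, whose marked points are all distinct.*

*Proof.* Consider $2p$ consecutive moves of a pattern in Lemma 2.1. A linear function with $x(a),x(b)>0$ separates their marked points unless $x(b)/x(a)$ belongs to a fixed finite set of rationals.

The numbers $\psi^i(1/\mu)$, $i\ge0$, are irrational and tend to $\mu$. They and their reciprocals therefore stay away from that finite set. The map $\psi$ decreases distances in the metric $|\log t-\log t'|$, by a factor at most $20/21$ on $[1/5,5]$.

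Hence there is a small closed interval $J\subset[1.6,1.8]$ about $\mu$ such that $J$, all the intervals $\psi^i(1/J)$, and their reciprocals lie in $[1/5,5]$ and stay away from the finite set. We may also require $1/J$ and $\psi(1/J)$ to be disjoint. For a fixed large $q$, the matrices $\mathsf R\mathsf E^q$ and $\mathsf R\mathsf E^{q+1}$ then map $J$ onto disjoint subintervals of $J$.

Each of the $2^m$ products of $m$ such blocks has a fixed point in $J$. Different products map $J$ onto intervals at least $\kappa^m$ apart, for a fixed $\kappa>0$. Their fixed points are therefore at least $\kappa^m$ apart.

Now consider all the modules, with both orders of the cores. They contain $O(L^2)$ pairs of distinct marked points. By Lemma 4.1, for small $\eta$ the values $t\in J$ which bring a given pair within $\eta$ in $x$ lie in an interval of length $C\eta$. Choose $m=O(\log L)$ so that $2^m$ exceeds the number of pairs, and take $\eta$ to be a small constant times $\kappa^m$. Each pair excludes at most one fixed point, so some fixed point $t$ remains.

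Let $H$ be the square of the product belonging to $t$. The derivative of its projective action at $t$ is $\lambda'/\lambda$. This is positive, and it is at most $1/4$ for large $m$. This proves (a) and the assertion about modules.

In a closing block, $x(a)$ and $x(b)$ are bounded below, and their ratio lies in the intervals described above. Lemmas 2.1 and 2.2 give the remaining assertion. □

Let $y$ be the linear function given by a unit left eigenvector for $\lambda'$. Its coefficients have opposite signs, because it is orthogonal to the positive right eigenvector of $H$. Thus $(x,y)$ are coordinates, with bounded condition number.

The matrix $G$ multiplies $x$ by $\ell=2^{-s}\lambda$ and $y$ by $h=2^{-s}\lambda'$. We allow two values of $s$, for which
$$\ell\in[1,2)\quad\text{or}\quad\ell\in[\tfrac14,\tfrac12).\qquad\text{In both cases }0<h\le\tfrac12 .\tag{4.2}$$
Also $|G|,|G^{-1}|\le L^C$.

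Let a triple $(z_0,z_1,z_2)$ be near a nominal triple $(\hat z_0,\hat z_1,\hat z_2)$, with frames $F$ and $\hat F$. Measure the perturbation by
$$F=(I+D)\hat F,\qquad \xi=x(z_0)-x(\hat z_0).$$
Translation in $y$ is ignored. Moves outside the cores leave $D$ unchanged, and a core with matrix $W$ replaces $I+D$ by $(I+D)W$.

Put $(D_1,D_2,D_3)=(D_{11},D_{21},D_{12})$. At the forks we require the following choices, with either choice allowed at a zero.

> (4.3) In module $j=1,2,3$, use the core with matrix $W_j^{-1}$ if $D_j>0$, and the core with matrix $W_j$ if $D_j<0$.
>
> In module 0, use the core with the smaller $x$-displacement if a quantity $\xi+O(|D|)$ is positive, and the other core if it is negative.

A *cycle* consists of $2M$ rounds of modules $1,2,3$, then $5M$ copies of module 0, and then a closing block. The integer $M=L^{O(1)}$ is chosen in the next proof. Let $\mathcal V$ be the open neighborhood of the standard triple defined by
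$$|D|<M\delta,\qquad|\det(I+D)-1|<\delta,\qquad|\xi|<M\rho .$$

**Lemma 4.3.** *For large $L$, a triple in $\mathcal V$ which follows a cycle according to (4.3) returns to $\mathcal V$, in the coordinates in which the final nominal triple is standard. Every point used has $x$-coordinate negligibly different from that of its marked point.*

*Proof.* The cycle has $L^{O(1)}$ moves, and its nominal frames have size $L^{O(1)}$. Each module changes $D$ by $O(\delta)$ and preserves $\det(I+D)$. Hence $|D|\le CM\delta$ throughout.

The total change in $\xi$ due to $D$, and to the displacement errors in modules $1,2,3$, is $L^{O(1)}\delta=o(\rho)$. Each module 0 changes $\xi$ by a further $O(\rho)$. This proves the last assertion.

In module $j\ge1$, the matrix $D$ changes by $\pm\delta Z_j$, with an error of at most $\delta/50$ in each entry. By (4.3), one round replaces each $|D_j|$ by at most
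$$\max(|D_j|-\delta,\ \delta)+3\delta/50 .$$
After $2M$ rounds, all $|D_j|\le2\delta$. The bound on the determinant then gives $|D_{22}|\le4\delta$.

Module 0 preserves $D$. Apart from the errors already counted, it changes $\xi$ by $\pm\rho'$, where
$$\rho'=\tfrac12\big|x\big((W_0-I)(1,1)^T\big)\big|\in[\rho/4,\rho/2].$$
Here we used $x(Z_1(1,1)^T)=1-t$. The sign opposes that of $\xi$ unless $|\xi|=O(\delta)$. After $5M$ such modules, $|\xi|\le\rho$.

Finally, the closing block and the change of coordinates replace $D$ by $G^{-1}DG$, and $\xi$ by $(\xi+o(\rho))/\ell$. The determinant is unchanged, and now $|D|\le L^C\delta$ and $|\xi|\le5\rho$. The exponent $C$ here does not depend on $M$. It suffices to take $M>\max(L^C,5)$. □

## 5. Functions which cause stable failure

**Theorem 5.1.** *There are a compactly supported $\varphi\in C^\infty(\mathbb R)$, a number $x^*$ at which all derivatives of $\varphi$ vanish, and a nonempty open set of simplices from which the method, applied to*
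$$f(x,y)=y+\varphi(x),$$
*converges to a point of the line $x=x^*$.*

*Proof.* Concatenate infinitely many cycles, starting from the standard triple. Cycle $i$ is the image of a standard cycle under an affine map which multiplies differences in $x$ by $\ell_i$ and differences in $y$ by $h_i$, with $\ell_1=h_1=1$.

In (4.2), use the first choice when $\ell_i<i^{-2}$ and the second otherwise. Induction gives
$$\tfrac14i^{-2}\le\ell_i\le Ci^{-2},\qquad h_{i+1}\le h_i/2 .\tag{5.1}$$

Each module and closing block begins and ends with $N$ reflections, along which $x$ advances. Points from different modules or blocks can therefore be close in $x$ only if they lie on the same connecting run of reflections. Lemma 4.2 applies to such runs. Thus, for some $\eta=L^{-O(1)}$, a marked point of cycle $i$ differs in $x$ by at least $2\eta\ell_i$ from every other marked point.

Fix $L$ so large that the negligible errors in Lemma 4.3 are less than $\eta/2$. Constants may now depend on $L$. We define $\varphi$ first on the interval of radius $\eta\ell_i/2$ about the $x$-coordinate of each marked point of cycle $i$.

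*Values along the chains.* By Lemma 4.1, the chain points created in a cycle can be given integer levels in $\{1,\dots,n_0\}$ which increase strictly along both branches. The only exception is that the two vertices $\hat z_0,\hat z_1$ at each fork receive the same level. Regard the three initial vertices as belonging to a cycle 0, with levels $1,2,3$, $\ell_0=1$, and $h_0=2$.

For a large constant $K$, put
$$\gamma_i=(n_0+1)K\sum_{j\ge i}h_j .$$
On the interval of a chain point of level $m$ in cycle $i$, set $\varphi=\gamma_i-mKh_i$. On the interval of a blocked point in cycle $i$, set $\varphi=\gamma_{i-1}$.

*Values at the forks.* We add corrections at $\hat z_0$ and $\hat z_1$. They are described in the coordinates of the standard cycle, and are to be multiplied by $h_i$. Let $\hat a=\hat z_1-\hat z_0$.

In module $j\ge1$, the entry $D_j$ is $\alpha(D\hat a)$ or $\beta(D\hat a)$. Neither $\alpha$ nor $\beta$ is a multiple of $x$, so the relevant one is a nonzero multiple of $y+\kappa_jx$ for some $\kappa_j$. At $\hat z_0$ and $\hat z_1$, respectively, add
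$$\kappa_j\big(x-x(\hat z_0)\big)\qquad\text{and}\qquad\kappa_j\big(x-x(\hat z_1)\big)-y(\hat a).$$
At the actual vertices this gives
$$f(z_1)-f(z_0)=h_i\,(y+\kappa_jx)(D\hat a),$$
which is a fixed nonzero multiple of $h_iD_j$.

In module 0, add nothing at $\hat z_0$, and add $x-x(\hat z_1)-y(\hat a)$ at $\hat z_1$. Then
$$f(z_1)-f(z_0)=h_i\big(\xi+O(|D|)\big).$$

The method takes the second branch of (4.1) when this difference is positive, and the first when it is negative. Both orders of the cores were allowed in Lemma 4.2. We may therefore assign them to the branches so that (4.3) holds. At a tie, either branch is permitted.

*The other comparisons.* Within an iteration of cycle $i$, the differences in $y$ and the corrections are bounded by $Ch_i$, independently of $K$. All other comparisons required by (2.1) have a margin of at least $Kh_i$ in the assigned constant values. They therefore hold for large $K$.

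By induction on the moves, using Lemma 4.3, every simplex in $\mathcal V$ follows all the cycles according to (4.3).

*Smoothness.* Extend each affine piece of $\varphi$ by multiplying it by a rescaled smooth cutoff function, supported within distance $\eta\ell_i$ of the marked point. The interiors of these supports are disjoint. Set $\varphi=0$ elsewhere.

By (5.1), the supports accumulate at only one point $x^*$. On the supports belonging to cycle $i$,
$$|\varphi^{(m)}|\le C_m\,h_{i-1}\ell_i^{-m}\le C'_m\,2^{-i}i^{2m},$$
which tends to zero for every $m\ge0$. Hence $\varphi$ is infinitely differentiable and compactly supported, and all its derivatives vanish at $x^*$.

*Convergence.* The points used in cycle $i$ have spread $O(\ell_i)$ in $x$ and $O(h_i)$ in $y$. Both series converge. The vertices therefore tend to a common point on $x=x^*$, where $\nabla f=(0,1)$. □

*Proof of Theorem 1.1.* The method is invariant under invertible affine changes of variables and positive scaling of the function. Choose coordinates with $v_0=0$ and $\nabla f_0(0)=(0,1)$.

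Restrict the initial simplices in Theorem 5.1 to a nonempty bounded open subset of $\mathcal V$. All their trial points then lie in a bounded square centered at the origin. Let $\chi$ be smooth, compactly supported, and equal to one on a neighborhood of that square.

For $0<\sigma<1$, the scaling $(x,y)\mapsto(\sigma x,\sigma^{k+1}y)$ turns the example into one for $y+\sigma^{k+1}\varphi(x/\sigma)$. Its trial points lie where $\chi(v/\sigma)=1$. With $v=(x,y)$, put
$$f(v)=f_0(v)+\chi(v/\sigma)\Big(f_0(0)+y+\sigma^{k+1}\varphi(x/\sigma)-f_0(v)\Big).$$
This gives (b).

On the support of $\chi(v/\sigma)$, Taylor's theorem shows that the derivatives of the bracket of order $j\le k$ are $O(\sigma^{k+1-j})$. Hence $\|f-f_0\|_{C^k}=O(\sigma)$. For small $\sigma$, neither function has a stationary point on this support, and (a) follows. □

## 6. Necessary conditions for stable failure

The forks in the construction cannot be dispensed with. In the next theorem, a sequence of steps specifies both the type of each step and the ordering of the vertices.

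**Theorem 6.1.** *Let $f\in C^1(\mathbb R^2)$, and fix an infinite sequence of steps. The nondegenerate initial simplices from which the method follows this sequence and converges to a nonstationary point are contained in a set of Lebesgue measure zero.*

*Proof.* Suppose that at least one such simplex exists. The frames are $F_n=F_0A_n$, and the limit is $v^*=z_0+F_0u$. The matrices $A_n$ and the vector $u$ depend only on the sequence of steps.

Reflections and expansions do not decrease area, so infinitely many steps are contractions or shrinks. Choose a subsequence of these along which $A_n/|A_n|\to A\ne0$. This choice also depends only on the sequence.

At each such step, $f(z_0)\ge f(z_1)\ge f(z_2)$ and $f(r)\ge f(z_1)$, where $r-z_1=a+b$. With $g=\nabla f(v^*)$, it follows that
$$g\cdot a\le o(|A_n|),\qquad g\cdot b\le o(|A_n|),\qquad g\cdot(a+b)\ge-o(|A_n|).$$
Therefore $\nabla f(v^*)^TF_0A=0$.

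Use $(v^*,F_0)$ as linear coordinates for the initial simplex. For each nonstationary $v^*$, the last equation restricts $F_0$ to a proper linear subspace. Fubini's theorem completes the proof. □

Consequently, for a $C^1$ function, convergence to nonstationary points from a set of positive measure requires uncountably many different sequences of steps.

## 7. Conclusions

The Nelder–Mead method can converge to a nonstationary point of an infinitely differentiable function of two variables from an open set of initial simplices. Smoothness, bounded level sets, a unique stationary point, and a random initial simplex are thus not enough, even together, to give convergence to the minimizer with probability one.

The open set constructed here is very small, and no claim is made about rounding errors introduced at every iteration. The examples use expansion and shrink steps, and their nonconvexity is essential to the construction. Whether a differentiable strictly convex function can give convergence to a nonstationary point from an open set is not settled here.
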